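# How Far Can Reliability Reduce Imputation Error? Worst-Case Limits for the Ordinal Low Rank Gaussian Copula

Claude

*Autonomous unpublished manuscript*

## Abstract

An imputation method can lower its error by withholding its least reliable entries. We determine how much this gains, in the worst case, for ordinal data from a low rank Gaussian copula with known parameters, rank $k\ge2$ and noise variance $\sigma^2\le1/2$. Entries are missing completely at random, a row has $m$ observed entries on average, and a fraction $a$ of the imputations is withheld. For fixed rank and number of levels, and $a$ bounded away from one, we give upper and lower bounds for all $m$, $\sigma$ and $a$. They match up to constant factors and the constant in the exponent of a noise floor $\sigma e^{-\Theta(a^2/\sigma^2)}$. For fixed $a>0$ and small noise, the optimal error has order $m^{-(k+1)/(k-1)}$. Long before the floor matters, noise raises it to order $\sigma/(m\sqrt{\log m})$. The Chebyshev reliability of Zhao and Udell misses these rates. We give a low noise model in which its error is at least of order $k/m$ when any fixed fraction is withheld. Ranking the same imputations by their exact probability of being correct attains our upper bound.

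## 1 Introduction

Many applications use only some of the imputed entries of a table. An analyst can discard doubtful values, and a recommender need not show every prediction. The relevant error is then the error on the entries that are kept.

Zhao and Udell [16] address this need with the low rank Gaussian copula (LRGC). For ordinal data they bound the probability of a correct imputation by Chebyshev's inequality, and call the bound *reliability*. In their experiments, error falls quickly as attention is restricted to the most reliable entries. Their error bounds concern continuous data and do not describe these curves.

This raises two questions. How fast must the error fall under the best possible ranking? Does the Chebyshev ranking achieve that rate?

**Our contribution.** Like the theorems in [16], ours treat the model parameters as known. We assume ordinal columns, rank $k\ge2$, noise variance $\sigma^2\le 1/2$, and entries observed independently at a common rate.

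1. We construct Boolean models that limit the error of every imputation method and every reliability measure (Theorem 1). The bound covers all sample sizes, noise levels and withheld fractions bounded away from one.
2. We prove an upper bound for arbitrary loadings and cut points (Theorem 2). For fixed rank and number of levels it matches the lower bound, up to constant factors and the constant in the exponent of the noise floor.
3. We give a low noise example in which the Chebyshev ranking has error at least of order $k/m$ (Theorem 3). When $\sigma\le m^{-2}$ and a fixed fraction is withheld, its worst-case error can be improved by a factor of order $m^{2/(k-1)}$, and by no more (Corollary 1).

**Related work.** Chow [4] showed that the optimal way to abstain is to threshold the posterior probability of error. We ask what error this achieves. A noiseless Boolean row is a linear classifier with a random parameter, and without abstention the Bayes error for such a class is $O(k/m)$ [10]. El-Yaniv and Wiener [7] showed that if no errors are allowed, linear classifiers admit no useful distribution-free guarantee on the fraction kept. Bousquet and Zhivotovskiy [1] use abstention to obtain excess risk near $k/m$ without margin assumptions. Our rates lie below $1/m$, and they hold without assumptions on the loadings.

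The exponent $(k+1)/(k-1)$ is familiar from polytope approximation. The closest geometric result we know is due to Reisner, Schütt and Werner [15]. For a polytope with $N$ facets, they show that dropping a typical facet changes the volume by a fraction $O_k(N^{-(k+1)/(k-1)})$. The closest lower bound is due to Hopkins, Kane and Lovett [11], who pack spherical caps to show that learning a halfspace on the ball takes $\Omega_k(\epsilon^{-(k-1)/(k+1)})$ label queries. Both results are noiseless, and neither gives an error curve for noisy imputation.

We borrow the use of caps from this literature. We also use the approximation argument of Dudley [6] and Bronshtein and Ivanov [2], and the idea of repeatedly settling a constant fraction of a pool, as in Kane et al. [12].

Christoffersen et al. [5] give more accurate numerical methods for Gaussian copula imputation. Grechuk and Zabarankin [9] find the sharp Chebyshev inequality for log-concave laws, which improves the probability bound in [16]. However, a strictly monotone change of that bound leaves the ranking unchanged, so it does not escape Theorem 3.

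## 2 Notation and background

**Notation.** We write $\Phi$ for the standard normal CDF, $|\cdot|$ for Euclidean norm or cardinality, and $e_1,\dots,e_k$ for the standard basis. The letters $c,C$ denote positive constants that may change between uses. They are absolute unless stated otherwise.

**Low rank Gaussian copula.** A row $x\in\mathbb R^p$ of the ordinal LRGC is
$$x_j=g_j(z_j),\qquad z_j=w_j\cdot t+\sigma\xi_j,\qquad |w_j|^2=1-\sigma^2,$$
where $t\sim\mathcal N(0,I_k)$ and the $\xi_j\sim\mathcal N(0,1)$ are independent. Each $g_j$ is an increasing step function with at most $L$ levels and a nonempty set $\mathcal S_j$ of cut points. Throughout, $k\ge2$, $L\ge2$ and $0<\sigma^2\le1/2$.

Each entry is observed with probability $m/p$, independently of everything else, where $1\le m\le p/2$. The observed and missing sets are $\mathcal O$ and $\mathcal M$.

**Reliability.** The *LRGC imputation* of [16] is $\hat x_j=g_j(\mathrm E[z_j\mid x_{\mathcal O}])$. Its *Chebyshev reliability* is
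$$1-\frac{\mathrm{Var}[z_j\mid x_{\mathcal O}]}{\mathrm{dist}(\mathrm E[z_j\mid x_{\mathcal O}],\mathcal S_j)^2}.$$
We call $\Pr(x_j=\hat x_j\mid x_{\mathcal O})$ its *exact reliability*. All conditional quantities are computed exactly.

## 3 Error on the most reliable entries

### 3.1 Selective imputation

**Definition 1.** A *rule* maps $(\mathcal O,x_{\mathcal O})$ to a set $S\subset\mathcal M$ and imputations $\hat x_S$. It may be randomized and may use the model parameters. Its *withheld fraction* and *error* are
$$1-\frac{\mathrm E|S|}{\mathrm E|\mathcal M|}\qquad\text{and}\qquad\frac{\mathrm E|\{j\in S:\hat x_j\ne x_j\}|}{\mathrm E|S|}.$$
Let $\mathrm{err}(a)$ be the least error among rules that withhold a fraction at most $a$.

*Ranking* by a score means keeping the entries whose score exceeds a threshold common to all rows. Ties are broken at random so that the withheld fraction is exactly $a$. This is the population version of the error curves in [16]. Those curves use mean absolute error, which equals our error for Boolean data and is within a factor $L-1$ of it in general.

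Our bounds use the function
$$\psi(\kappa,s)=\kappa+\frac{s}{\sqrt{\log(e+s/\kappa)}}$$
and the rate
$$\Psi(m,\sigma,a)=\frac1m\,\psi\!\left((1+am)^{-\frac2{k-1}},\ \frac{\sigma}{a+1/m}\right).$$

### 3.2 Lower bound

**Theorem 1.** Let $0<\gamma\le1/2$. There are $c,C>0$, depending only on $k$ and $\gamma$, with the following property. For all $m$, $\sigma$ and $0\le a\le1-\gamma$, some Boolean LRGC with sufficiently many columns satisfies
$$\mathrm{err}(a)\ \ge\ c\left[\Psi(m,\sigma,a)+\sigma e^{-Ca^2/\sigma^2}\right].$$

The construction cuts the latent space into about $1/a$ thin, slightly curved layers. Each layer has a block of columns whose cut hyperplanes are nearly tangent to its upper surface. A typical row says almost nothing about where $t$ lies within its layer. Most entries of that layer's block therefore remain slightly uncertain, and there are too many of them to withhold.

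### 3.3 Upper bound

**Theorem 2.** For every ordinal LRGC and every $0\le a<1$,
$$\mathrm{err}(a)\ \le\ (CkL)^C\left[\Psi(m,\sigma,a)+\sigma e^{-ca^2/(L^2\sigma^2)}\right].$$
The bound is achieved by ranking the LRGC imputations by exact reliability.

The bound does not depend on $p$, the loadings or the cut points. The proof withholds the few columns whose hyperplanes cut deeply into the set of plausible values of $t$. The other columns err mainly when $t$ is in a thin boundary layer of that set, and log-concavity makes this unlikely.

For fixed $k$, $L$ and $\gamma$, the two theorems describe the worst-case curve on $[0,1-\gamma]$. While $a\le\sigma+1/m$, the error has order $\sigma+1/m$, so withholding gains only a constant factor. Beyond that point there are three competing terms. The first term of $\Psi$ comes from the curvature of the plausible set, and the second from the blurring of its boundary by noise. The exponential floor would remain even if $t$ were known.

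### 3.4 The Chebyshev reliability

**Theorem 3.** Let $0<\gamma\le1/2$. There is $c_\gamma>0$ such that the following holds for every integer $m\ge k/\gamma$ and every $\sigma\le c_\gamma/\sqrt{\log m}$. In some Boolean LRGC with $p=2m$, ranking the LRGC imputations by Chebyshev reliability has error at least
$$\frac{k-1}{90(1-a)m}\qquad\text{for every }0\le a\le1-\gamma.$$

The reason is that two moments do not detect truncation. A half-normal variable never crosses zero, although its mean is only $1.33$ standard deviations away. A normal variable crosses a point two standard deviations from its mean with probability above $2\%$. The Chebyshev ranking prefers the second.

**Corollary 1.** Fix $k$, $L$ and $a\in(0,1)$, and let $m\to\infty$. The supremum of $\mathrm{err}(a)$ over $p$, the loadings and the cut points has order
$$m^{-\frac{k+1}{k-1}}\quad\text{if }\sigma\le m^{-\frac2{k-1}},\qquad\qquad \frac{\sigma}{m\sqrt{\log m}}\quad\text{if }\sigma=m^{-\beta}\text{ for a fixed }0<\beta<\tfrac2{k-1}.$$
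In both cases the worst-case error of the Chebyshev ranking is at least of order $1/m$. It is exactly of order $1/m$ when $\sigma\le m^{-2}$.

## 4 Conclusion

At low noise, withholding a fixed fraction of the entries improves the worst-case rate of ordinal LRGC imputation. The imputations of [16] attain the improved rate once they are ranked by exact reliability. We have not treated estimated parameters, the cost of computing exact reliabilities, or the limit $a\to1$. The best dependence on $k$ and $L$ also remains open.

## Broader Impact

Theorem 3 shows that a valid bound on each entry can still put the entries in the wrong order. Users who act only on top-ranked imputations should check the ranking separately from the validity of the bound.

## Appendix A. Proofs

**Setup.** Write $b=a+1/m$ and $\kappa=(bm)^{-2/(k-1)}$, so that $\Psi=\psi(\kappa,\sigma/b)/m$. The function $\psi$ is increasing in both arguments and homogeneous of degree one. Hence
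$$\psi(\lambda\kappa,\lambda's)\le\max(\lambda,\lambda')\,\psi(\kappa,s).\tag{1}$$
The letter $\xi$ denotes a standard normal variable. We use $\Phi(-z)\le\frac12e^{-z^2/2}$ for $z\ge0$ and $\Phi(-z)\ge e^{-2z^2}$ for $z\ge1$. We also use three standard facts.

- **(F1)** Products, marginals and convolutions of log-concave functions are log-concave [14]. So a log-concave density for $t$ stays log-concave after ordinal entries are observed, and each unobserved $z_j$ has a log-concave conditional density.
- **(F2)** A log-concave density on $\mathbb R$ with standard deviation $\tau$ is at most $1/\tau$. It gives mass at least $1/e$ to each side of its mean [13, Lemmas 5.4 and 5.5].
- **(F3)** Let $\nu$ be an isotropic log-concave density on $\mathbb R^k$, meaning that it has mean zero and identity covariance. Then $\sup\nu\le e^k\nu(0)$ [8], and $\nu\{|y|\ge r\sqrt k\}\le Ce^{-cr}$ for $r\ge0$ [3].

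### A.1 Proof of Theorem 1

In this proof all constants, including those in $\asymp$ and $\gtrsim$, may depend on $k$ and $\gamma$. Code the two levels as $0$ and $1$. Put $\alpha=(k-1)/2$ and $\varsigma=\sigma/\sqrt{1-\sigma^2}$, so that $\sigma\le\varsigma\le\sqrt2\sigma\le1$.

**Step 1: the noise floor.** Put every cut point at zero and reveal $t$ to the rule. Any imputation of a missing $x_j$ is wrong with conditional probability at least $\Phi(-|w_j\cdot t|/\sigma)$.

Define $r$ by $\Pr(|w_j\cdot t|\le r)=a$. Since $a\le1-\gamma$, the density of $|w_j\cdot t|$ is at least $c$ on $[0,r+1]$, and $r\le Ca$. The expected number of errors is smallest when the entries with $|w_j\cdot t|\le r$ are withheld. Therefore
$$\mathrm{err}(a)\ge c\,\sigma\,\Phi(-1-r/\sigma)\ge c\,\sigma e^{-C_*a^2/\sigma^2}\tag{2}$$
for a constant $C_*$. It remains to find a model with $\mathrm{err}(a)\gtrsim\Psi$, since the worse of the two models then proves the theorem.

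**Step 2: coordinates.** Let $\epsilon=\gamma/16$, and choose $\rho\ge1$ with $\Pr(|t|>\rho)\le\epsilon$. For $R\ge2\rho$, write $t+Re_1=(R+h)v$ with $|v|=1$. Let $\mu$ be the uniform probability on the cap
$$U=\{u:|u|=1,\ |u-e_1|\le2\rho/R\},$$
and let $T=\{t:|h|\le\rho,\ v\in U\}$.

Since $t=hv+R(v-e_1)$, the set $T$ lies between the centered balls of radii $\rho$ and $3\rho$. The area of $U$ has order $R^{-(k-1)}$. So on $T$, the law of $t$ has density between $1/C_0$ and $C_0$ with respect to $dh\,\mu(dv)$.

For $t\in T$ and $u\in U$,
$$u\cdot(t+Re_1)=R+h-\Delta,\qquad \Delta=\tfrac12(R+h)|u-v|^2\le\eta:=16\rho^2/R.$$
Let $H(y)=\min(1,y_+/\eta)^\alpha$. A ball of radius $r$ centered in $U$ has $\mu$-measure of order $\min(1,rR)^{k-1}$. Hence, if one of $u,v$ is fixed and the other has law $\mu$,
$$H(y)/C_1\le\Pr(\Delta<y)\le C_1H(y).\tag{3}$$
The constants $C_0,C_1\ge1$ do not depend on $R$.

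**Step 3: the model.** Set
$$\epsilon'=\frac{\epsilon}{2\rho C_0},\qquad c_0=\frac{\epsilon'}{4\sqrt{C_*+1}},\qquad N=\max(1,\lfloor c_0/b\rfloor),\qquad D=\frac{2\rho}N,$$
and choose $R$ so that $\eta=\epsilon'D/4$. Then $R\ge2\rho$, $aN\le1-\gamma$ and $\eta\asymp D\asymp1/N\asymp b$. Let
$$q=\frac{\epsilon}{(C_0^2C_1+2)(1+m/N)}\asymp\frac1{bm}.$$

If $N\ge2$, we may assume
$$\varsigma\sqrt{2\log(1/q)}\le\eta.\tag{4}$$
Indeed, in that case $\eta\ge\epsilon'b/(2c_0)$, so failure of (4) gives $q\le e^{-(C_*+1)b^2/\sigma^2}$. Then
$$\Psi\le\frac{b+\sigma}{bm}\le C(b+\sigma)q\le C\sigma e^{-C_*a^2/\sigma^2},$$
and (2) already proves the theorem.

Let $G(y)=\mathrm EH(y+\varsigma\xi)$, and define $y_*$ by $G(y_*)=q$. Since $H(y)/2\le G(y)\le\Phi(y/\varsigma)$,
$$-\varsigma\sqrt{2\log(1/q)}\le y_*\le\eta(2q)^{1/\alpha}\le\eta.\tag{5}$$

The model has $N$ blocks of equal size. Put $h_l=-\rho+lD$ for $0\le l\le N$. For $l\ge1$, a column of block $l$ has a direction $u\in U$ and the value
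$$x_j=\mathbf 1\{u\cdot(t+Re_1)+\varsigma\xi_j>R+h_l-y_*\}.$$
This is a Boolean LRGC column with $w_j=\sqrt{1-\sigma^2}\,u$. For $t\in T$, it equals one exactly when $\Delta<h-h_l+y_*+\varsigma\xi_j$. Call the conditional probability of this event $f_{l,u}(t)$. By (3), its $\mu$-average over either $u$ or $v$ is within a factor $C_1$ of $G(h-h_l+y_*)$.

The function $f_{l,u}(t)$ is uniformly continuous on $U\times T$. For a large multiple $p$ of $N$, we can therefore choose the directions so that each block average of $f_{l,u}(t)$ is within $q$ of its $\mu$-average, for all $t\in T$.

**Step 4: the observations are predictable within a layer.** Define
$$B_l=\{t\in T:h_{l-1}+\epsilon'D\le h\le h_l\}.$$
These sets are disjoint and have total probability at least $1-\epsilon-2\rho\epsilon'C_0=1-2\epsilon$. Let *pattern $l$* be the row with ones in the blocks below $l$ and zeros elsewhere.

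Fix $t\in B_l$. The expected fraction of ones in block $l$ is at most $(C_1+1)q$. By (4) and (5), an entry of block $l\pm i$ with $i\ge1$ departs from the pattern only if $\varsigma|\xi_j|\ge2i\eta$. This has probability at most $q^{4i^2}$, and $2\sum_{i\ge1}q^{4i^2}\le q$. Thus
$$\Pr(\text{some observed entry departs from pattern }l\mid t)\le\frac mN(C_1+2)q\le\epsilon.\tag{6}$$

**Step 5: the entries of block $l$ remain uncertain.** For $j$ in block $l$, let $\pi_j=\Pr(x_j=1\mid t\in B_l)$. Averaging over $v$ and then $h$ gives
$$\frac cD\int_{y_*-D/2}^{y_*}G(y)\,dy\ \le\ \pi_j\ \le\ C_0^2C_1q\ \le\ \frac12.\tag{7}$$
We bound the integral in two ways.

First, let $y_0=\eta(q/2)^{1/\alpha}$, so that $H(y_0)=q/2$. The event $y_*+\varsigma\xi>y_0$ contributes at least $q/2$ to $G(y_*)$. For $y>y_0$ we have $H(y-y_0/2)\ge2^{-\alpha}H(y)$. Hence
$$G(y_*-y_0/2)\ge2^{-\alpha-1}q.$$

Second, let $\ell=\log(e+\varsigma/y_0)$ and $z=4k\sqrt\ell$. For $\xi\ge1$, (5) gives
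$$H(y_*+\varsigma\xi)\le2q(1+\varsigma\xi/y_0)^\alpha\le2q\,e^{\alpha\ell+\alpha\xi}.$$
So the event $\xi>z$ contributes at most $2q\,e^{\alpha\ell+\alpha z-z^2/2}\le q/2$ to $G(y_*)$. Shifting the Gaussian variable yields
$$G(y_*-\varsigma/z)=\mathrm E\left[H(y_*+\varsigma\xi)\,e^{-\xi/z-1/(2z^2)}\right]\ge e^{-3/2}q/2.$$

Both shifts are at most $D/2$. For the second, use (4) when $N\ge2$, and $D\ge2$ when $N=1$. Since $G$ is increasing and $y_0/D\asymp\kappa$, (7) and (1) give
$$\pi_j\gtrsim q\,\psi(y_0/D,\varsigma/D)\asymp\frac{\psi(\kappa,\sigma/b)}{bm}\asymp N\Psi.\tag{8}$$

**Step 6: too many entries are uncertain.** Tell the rule which layer, if any, contains $t$. Fix $j$ in block $l$, and condition on $j\in\mathcal M$ and $t\in B_l$. The set $\mathcal O$ is still independent of $x$. Let $Z$ be the event that the observations follow pattern $l$.

The bound (6) also holds given $j\in\mathcal M$ and $x_j$. So for each $y\in\{0,1\}$, Markov's inequality gives $\Pr(Z\mid\mathcal O,x_j=y)\ge1/2$, except on a set of $\mathcal O$ of probability $2\epsilon$. With probability at least $1-5\epsilon$, both inequalities hold and $Z$ occurs. In that case Bayes' formula gives each value of $x_j$ posterior probability at least $\pi_j/2$. Call such an entry *hard*.

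Averaging over $j$, hard entries make up a fraction at least
$$(1-5\epsilon)(1-2\epsilon)/N\ge(1-\gamma/2)/N$$
of the missing entries. The rule withholds a fraction at most $a\le(1-\gamma)/N$. By (8), its error is at least $\frac{\gamma}{4N}\min_j\pi_j\gtrsim\Psi$. ∎

### A.2 Proof of Theorem 2

We need three lemmas. The first is the argument of [2, 6]. We include it because we need the approximating points to lie in a set that may not be convex.

**Lemma 1.** Let $Q\subset\{|y|\le R\}\subset\mathbb R^k$ be compact with $0\in Q$, and let $M>0$. There is $Y\subset Q$ with $|Y|\le M$ such that, for all unit vectors $u$,
$$\max_{y\in Q}u\cdot y\le\max_{y\in Y\cup\{0\}}u\cdot y+2500\,R\,M^{-2/(k-1)}.$$

*Proof.* Scale to $R=1$ and put $\epsilon=50M^{-1/(k-1)}$. If $\epsilon\ge1$, take $Y=\emptyset$. Otherwise let $y(u)$ maximize $u\cdot y$ over $Q$. The point $y(u)+u$ is at distance one from the convex hull of $Q$. Choose a maximal $\epsilon$-separated set of these points, and let $Y$ consist of the corresponding $y(u)$.

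Let $K_r$ be the closed $r$-neighborhood of the convex hull. The open balls of radius $\epsilon/2$ about the chosen points are disjoint and lie in $K_{1+\epsilon/2}\setminus K_{1-\epsilon/2}$. Since $(1-\epsilon)K_{1+\epsilon/2}\subset K_{1-\epsilon/2}$, this shell has volume at most $k\epsilon(5/2)^k$ times that of the unit ball. Hence
$$|Y|\le k\epsilon(5/\epsilon)^k\le(50/\epsilon)^{k-1}=M.$$

Given $u$ and $y=y(u)$, take a chosen point $y'+u'$ within $\epsilon$ of $y+u$. Since $u'\cdot(y-y')\le0$,
$$u\cdot(y-y')\le(u-u')\cdot(y-y')\le\tfrac14|y+u-y'-u'|^2\le\epsilon^2.\qquad∎$$

The next lemma is the main estimate. In its application, $f_h$ is the probability of crossing a cut point, and $e^{-\theta F}$ bounds the probability that a sample taken at rate $\theta$ sees no crossing.

**Lemma 2.** Let $\nu$ be an isotropic log-concave density on $\mathbb R^k$. For $h$ in a finite set $\mathcal H$, let
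$$f_h(y)=\Phi\!\left(\frac{u_h\cdot y-\beta_h}{\sigma_h}\right),\qquad|u_h|=1,\quad\beta_h\ge\tfrac14,\quad0<\sigma_h\le s\beta_h,$$
and put $F=\sum_hf_h$. Let $\theta,M>0$ and $1\le z\le1/(2s)$. There is $E\subset\mathcal H$ with $|E|\le2M/(\theta\Phi(-z))$ such that
$$\int\sum_{h\notin E}f_h\,e^{-\theta F}\,d\nu\le\frac{Ck^{3/2}}\theta\left(M^{-2/(k-1)}+\frac sz\right)+|\mathcal H|\,\Phi\!\left(-\frac1{2s}\right).$$

*Proof.* Let $\tilde f_h(y)=f_h(y)\mathbf 1\{u_h\cdot y>\beta_h/2\}$ and $\tilde F=\sum_h\tilde f_h$. We have $0\le f_h-\tilde f_h\le\Phi(-1/(2s))$. So it suffices to bound $\int Ve^{-\tilde F\theta}d\nu$ by the first term, where $V=\sum_{h\notin E}\tilde f_h$.

*Choice of $E$.* For $r=1,2,\dots$ let
$$Q_r=\{y:|y|\le r\sqrt k,\ \theta\tilde F(y)\le r\}.$$
The function $\tilde F$ is lower semicontinuous, vanishes at $0$, and is nondecreasing along rays from $0$. Thus $Q_r$ is compact and meets the ray in direction $v$ in a segment $[0,\lambda_r(v)]v$. Apply Lemma 1 to get $Y_r\subset Q_r$ with $|Y_r|\le M/r^3$ and approximation error at most
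$$\omega_r=2500\,r^7\sqrt k\,M^{-2/(k-1)}.$$

Put $h$ in $E$ if $u_h\cdot y>\beta_h-z\sigma_h$ for some $y\in\bigcup_rY_r$. Since $\beta_h-z\sigma_h\ge\beta_h/2$, such a pair has $\tilde f_h(y)\ge\Phi(-z)$. A point of $Y_r$ therefore accounts for at most $r/(\theta\Phi(-z))$ indices. Summing over $r$ gives the bound on $|E|$. Moreover,
$$u_h\cdot y\le\beta_h-z\sigma_h+\omega_r\qquad\text{for }h\notin E,\ y\in Q_r.\tag{9}$$

*Integration along a ray.* We have $\Phi(x)\le\Phi'(x)/z$ for $x\le-z$. Splitting the integral at $-z$ gives
$$\int_{-\infty}^x\Phi\le(1/z+\omega)\,\Phi(x)\qquad\text{whenever }\omega\ge0\text{ and }x\le-z+\omega.$$
Fix $h\notin E$ and a unit vector $v$, and put $\zeta=\lambda_r(v)\,u_h\cdot v$. If $\zeta\le\beta_h/2$, then $\tilde f_h$ vanishes on the segment. Otherwise, by (9),
$$\int_0^{\lambda_r(v)}\tilde f_h(\lambda v)\frac{d\lambda}\lambda\le\frac2{\beta_h}\int_{-\infty}^{\zeta}\Phi\!\left(\frac{x-\beta_h}{\sigma_h}\right)dx\le\frac2{\beta_h}\left(\frac{\sigma_h}z+\omega_r\right)\tilde f_h(\lambda_r(v)v).$$
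The endpoint $\lambda_r(v)v$ belongs to $Q_r$. Summing over $h\notin E$ gives
$$\int_0^{\lambda_r(v)}V(\lambda v)\frac{d\lambda}\lambda\le A_r:=\frac r\theta\left(\frac{2s}z+8\omega_r\right).\tag{10}$$

*Integration over directions.* For $0<x\le1$, log-concavity and (F3) give
$$\nu(xy)\ge\nu(y)^x\nu(0)^{1-x}\ge e^{-k(1-x)}\nu(y)\ge x^k\nu(y).$$
Since $\int_{1/2}^1x^{2k-1}dx\ge1/(3k)$, it follows that
$$\lambda^k\nu(\lambda v)\le3k\int_{\lambda/2}^\lambda x^{k-1}\nu(xv)\,dx.$$
Combining this with (10) in polar coordinates gives, for every $\lambda_0\ge0$,
$$\int_{Q_r\cap\{|y|\ge\lambda_0\}}V\,d\nu\le3k\,A_r\,\nu\{|y|\ge\lambda_0/2\}.$$

Set $Q_0=\emptyset$. On $Q_r\setminus Q_{r-1}$ we have
$$e^{-\theta\tilde F}\le e^{-(r-1)}+\mathbf 1\{|y|\ge(r-1)\sqrt k\}.$$
These sets cover $\mathbb R^k$. By (F3), $\int Ve^{-\theta\tilde F}d\nu\le Ck\sum_re^{-cr}A_r$, which is the required bound. ∎

We now use Lemma 2 to settle three quarters of a pool of columns. Write $d_j(t)=\mathrm{dist}(w_j\cdot t,\mathcal S_j)$, and fix $\delta=1/144$.

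**Lemma 3.** Let $t$ have any log-concave density $\nu$, independent of the noise. Let $J$ be a set of $N$ columns, and let $s>0$ satisfy
$$\nu\{d_j\le\sigma/s\}\le\delta\qquad\text{for all }j\in J.$$
Give each column a first mark and a second mark, each with probability $\theta/2\le1/2$, all independently.

There is a procedure that reads only marked entries and either predicts or passes on every unread entry. In expectation it passes on at most $N/4$ entries and makes at most
$$K\left[\frac{\psi\big((\theta N)^{-2/(k-1)},s\big)}\theta+Ne^{-1/(64s^2)}\right]$$
wrong predictions, where $K=(CkL)^C$.

*Proof.* If $s>1/8$, predict arbitrarily. Otherwise put $n=\theta N$. If $n>e^{1/(64s^2)}$, discard marks at random to lower $\theta$ until equality holds. The first term at the lowered rate is then at most twice the second. So we may assume
$$n\le e^{1/(64s^2)},\tag{11}$$
and it suffices to prove the bound with the first term alone. Put $\kappa_n=n^{-2/(k-1)}$.

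*A finite set of candidates.* Let $\tau_j$ be the standard deviation of $w_j\cdot t$, and put $\rho_j=\max(\sigma/s,\delta\tau_j/L)$. The hypothesis and (F2) give $\nu\{d_j\le\rho_j\}\le2\delta$.

In coordinates that make $\nu$ isotropic, the ball of radius $\sqrt{k/\delta}$ has mass at least $1-\delta$. Take a $\delta/(4L)$-net $\Gamma$ of this ball with
$$\Lambda:=1+\log|\Gamma|\le Ck\log(kL).$$
Each $t$ in the ball has a neighbor $t^\circ\in\Gamma$ with $|w_j\cdot(t-t^\circ)|\le\rho_j/4$ for all $j$.

If $n<2\Lambda/\delta$, arbitrary predictions suffice, because $N\le(2\Lambda/\delta)^3\kappa_n/\theta$. Assume from now on that $n\ge2\Lambda/\delta$.

*First stage.* Read the entries with a first mark. For $t'\in\Gamma$, let
$$J(t')=\{j\in J:d_j(t')\ge\rho_j/2\}.$$
Call $t'$ consistent if $x_j=g_j(w_j\cdot t')$ for every entry read in $J(t')$. Choose a consistent $t'$ with the largest $J(t')$. Write $J_0=J(t')$ and $\tilde x_j=g_j(w_j\cdot t')$. If no candidate is consistent, set $J_0=\emptyset$.

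An entry of $J(t^\circ)$ disagrees with $t^\circ$ only if $|\xi_j|\ge1/(4s)$. By (11), this has probability at most $n^{-2}$. So $t^\circ$ exists and is consistent with probability at least $1-2\delta$. Also, $J(t^\circ)$ contains every $j$ with $d_j(t)>\rho_j$. Therefore
$$\mathrm E|J\setminus J_0|\le4\delta N.\tag{12}$$

Let $X=|\{j\in J_0:x_j\ne\tilde x_j\}|$. Given the complete row, a candidate with $i$ disagreements is consistent with probability at most $e^{-\theta i/2}$. A union bound gives $\Pr(\theta X/2>y)\le|\Gamma|e^{-y}$. Integrating,
$$\mathrm EX\le2\Lambda/\theta\le\delta N.\tag{13}$$

*Columns far from the posterior mean.* Let $\nu_1$ be the posterior of $t$ after the first stage. It is log-concave by (F1), and the noise in unread columns remains independent. For $j\in J_0$ let
$$B_j=\{t:d_j(t)\le\sigma/s\ \text{ or }\ g_j(w_j\cdot t)\ne\tilde x_j\}.$$
If $t\in B_j$, then $d_j(t)\le\sigma/s$, or $x_j\ne\tilde x_j$, or $|\xi_j|\ge1/s$. The hypothesis, (13) and (11) give $\mathrm E\sum_{j\in J_0}\nu_1(B_j)\le3\delta N$.

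Let $J_1$ consist of the unread $j\in J_0$ with $\nu_1(B_j)\le1/10$. In expectation, this excludes at most $30\delta N$ unread columns of $J_0$.

For $j\in J_1$, consider a finite endpoint of the interval $g_j^{-1}(\tilde x_j)$. Under $\nu_1$, the variable $w_j\cdot t$ comes within $\sigma/s$ of this endpoint, or passes it, with probability at most $1/10$. Let $\tau_j'$ be its standard deviation under $\nu_1$. By (F2), its mean lies on the inner side of the endpoint, at distance at least
$$\sigma/s+(1/e-1/10)\tau_j'\ge\sigma/s+\tau_j'/4.$$

Index these endpoints by $h\in\mathcal H$, so that $|\mathcal H|\le2N$. In coordinates that make $\nu_1$ isotropic, the probability given $t$ that $z_j$ passes endpoint $h$ is a function $f_h$ as in Lemma 2, with $\sigma_h=\sigma/\tau_j'$. Apply that lemma with rate $\theta'$ and parameters
$$\theta'=\frac{\delta\theta}{2\Lambda},\qquad z^2=\max\left(1,\tfrac18\log(s/\kappa_n)\right),\qquad M=\tfrac12\delta N\theta'\Phi(-z).$$
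The condition $z\le1/(2s)$ follows from (11) and $\kappa_n\ge n^{-2}$. We obtain a set $E$ with $|E|\le\delta N$. Let $J_2$ consist of the columns of $J_1$ with no endpoint in $E$.

*Second stage.* Thin the second marks to rate $\theta'$, and read the entries of $J_1$ that still have one. If any of them differs from $\tilde x_j$, pass on everything. By (13), this has probability at most $\theta'\mathrm EX\le\delta$. Otherwise predict $\tilde x_j$ on the unread part of $J_2$, and pass on the other unread entries.

Together with (12), the expected number of passes is at most $(4+30+1+1)\delta N=N/4$.

Condition on $t$ and the first stage. For $j\in J_1$, let $p_j=\Pr(x_j\ne\tilde x_j)$, which is the sum of $f_h$ over the endpoints of $j$. A column $j\in J_2$ is wrongly predicted with probability at most
$$p_j\prod_{i\in J_1\setminus\{j\}}(1-\theta'p_i)\le e\,p_j\,e^{-\theta'F}.$$
By Lemma 2, the expected number of wrong predictions is at most
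$$\frac{Ck^{3/2}\Lambda^3}\theta\left(\kappa_ne^{4z^2}+\frac sz\right)+CNe^{-1/(8s^2)}.$$

If $z=1$, then $s\le e^8\kappa_n$ and the parenthesis is at most $C\kappa_n$. If $z>1$, then $\kappa_ne^{4z^2}=\sqrt{\kappa_ns}\le Cs/z$. In both cases the parenthesis is at most $C\psi(\kappa_n,s)$. By (11), the last term is at most $CNn^{-8}\le C\kappa_n/\theta$. ∎

**Proof of Theorem 2.** We first reduce to $1/m\le a\le1/2$. If $a>1/2$, use the rule for $a=1/2$. By (1), this changes only the constants. If $a\le1/2$ and $a<1/m$, then $\Psi\ge1/(4m)$, and the claim is trivial for $m<2$. For $m\ge2$, use the rule for $a=1/m$ and fill in its withheld entries arbitrarily. This adds at most $1/m$ to the error.

*The rounds.* Let $a_i=2^ia/8$, and let $I$ be the first index with $a_I\ge1$. We run rounds $i=I,I-1,\dots,0$ with
$$\theta_i=\frac mp\big(1-2^{-1/(2k)}\big)2^{-i/(2k)},\qquad s_i=\frac{2L\sigma}{\delta a_i}.$$
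Each round has its own two independent marks of rate $\theta_i/2$. Since $\sum_i\theta_i\le m/p$, the marks can be coupled with $\mathcal O$ so that every marked entry is observed. A rule can generate them from $\mathcal O$ using its own randomness.

Let $P_i$ be the set of columns neither read nor predicted before round $i$. Let $\nu$ be the posterior of $t$ given the entries read so far. It is log-concave by (F1). Call $j\in P_i$ *close* if $\nu\{d_j\le\sigma/s_i\}>\delta$.

Under the prior, $\Pr(d_j(t)\le r)\le2Lr$ for every $r\ge0$. By Markov's inequality, the expected number of close columns is at most $a_ip$. Let $J$ be the rest of $P_i$. If $|J|<a_ip$, do nothing in this round. Otherwise apply Lemma 3 to $J$, conditionally on the past, with parameters $\theta_i$ and $s_i$.

*The withheld fraction.* We have
$$\mathrm E|P_{i-1}|\le\tfrac14\mathrm E|P_i|+2a_ip.$$
Downward induction gives $\mathrm E|P_i|\le8a_ip$, and in particular $\mathrm E|P_{-1}|\le ap/2$. Keep the missing entries that were predicted. Since $\mathrm E|\mathcal M|\ge p/2$, the withheld fraction is at most $a$, and $\mathrm E|S|\ge p/4$.

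*The error.* Whenever Lemma 3 is applied, $\theta_i|J|\ge c\,2^{3i/4}bm/k$. Hence
$$(\theta_i|J|)^{-2/(k-1)}\le Ck^22^{-i/k}\kappa,\qquad s_i\le CL2^{-i}\sigma/b.$$
By (1), the expected number of wrong predictions, divided by $p$, is at most
$$CK\sum_{i\ge0}\left[k^3L\,2^{-i/(2k)}\,\Psi+a_i\,e^{-ca_i^2/(L\sigma)^2}\right].$$
The first terms sum to at most $Ck^4L\Psi$. For the second terms, bound half of the exponent using $a_i\ge a/8$. What remains is a dyadic sum of size at most $CL\sigma$. This proves the bound on $\mathrm{err}(a)$.

*The LRGC imputation.* Suppose some level of a missing $x_j$ has posterior probability above $1-1/e$. By (F1) and (F2), its interval contains $\mathrm E[z_j\mid x_{\mathcal O}]$, so the LRGC imputation is the most probable level. Otherwise every imputation has conditional error at least $1/e$.

Replacing the imputations of any rule by the LRGC imputations therefore multiplies its error by at most $e$. For these imputations, the best selection keeps the entries with the smallest conditional error [4]. That is the ranking by exact reliability. ∎

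### A.3 Proof of Theorem 3

Take $k-1$ *rare* columns with loadings $\sqrt{1-\sigma^2}\,e_2,\dots,\sqrt{1-\sigma^2}\,e_k$ and cut point $2$. The other $2m-k+1$ *common* columns have loading $\sqrt{1-\sigma^2}\,e_1$ and cut point $0$.

The latent value of a missing rare entry is standard normal and independent of the observations. Its Chebyshev reliability is $3/4$, and its imputation is wrong with probability $\Phi(-2)>1/45$.

Suppose $r\ge1$ common entries are observed and all equal one. The posterior density of $t_1$ is then proportional to $e^{-t_1^2/2}\Phi(t_1/\varsigma)^r$, where $\varsigma=\sigma/\sqrt{1-\sigma^2}$. Consider any sequence with $m\ge2$, $1\le r\le2m$ and $\sigma\sqrt{\log m}\to0$. For each $t_1\ne0$,
$$\Phi(t_1/\varsigma)^r\to\mathbf 1\{t_1>0\}.$$
By dominated convergence, the mean and variance of a missing common $z_j$ tend to $\sqrt{2/\pi}$ and $1-2/\pi$. Its reliability therefore tends to $2-\pi/2<3/4$. The case of all zeros is symmetric, and the reliability is $-\infty$ when $r=0$.

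Along the same sequence, the probability that the observed common entries disagree is at most
$$\mathrm E\min\{1,\,2m\,\Phi(-|t_1|/\varsigma)\}\to0.$$
So for small enough $c_\gamma$, a missing common entry has reliability at least $3/4$ with probability at most $\gamma/2$.

The fraction of all missing entries with reliability at least $3/4$ is thus at most
$$\frac{k-1}{2m}+\frac\gamma2<\gamma\le1-a.$$
Every missing rare entry is therefore kept. These entries form a fraction $(k-1)/(2m)$ of the missing entries, so the error is at least $\Phi(-2)(k-1)/(2m(1-a))$. ∎

### A.4 Proof of Corollary 1

Take $\gamma=\min(1/2,1-a)$. Since $a$ is fixed, $\kappa\asymp m^{-2/(k-1)}$ and $\sigma/b\asymp\sigma$. In both cases the noise floor is smaller than every power of $m$.

In the first case, $\psi(\kappa,\sigma/b)\asymp\kappa$. In the second, $\sigma/\kappa$ grows like a positive power of $m$, so $\psi(\kappa,\sigma/b)\asymp\sigma/\sqrt{\log m}$. Theorems 1 and 2 give the two rates.

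Theorem 3 applies for large $m$ and gives the lower bound for the Chebyshev ranking. Finally, any ranking of the LRGC imputations has error at most $1/(1-a)$ times their error with nothing withheld. By Theorem 2 with $a=0$, this is $O(\sigma+1/m)$, which is $O(1/m)$ when $\sigma\le m^{-2}$. ∎
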